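# Conditions for Point Identification of Treatment Effects in Difference-in-Differences with Unobserved Rational Anticipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units may anticipate a policy and no period is known to be free of anticipation, nonparametric difference-in-differences methods give bounds that depend on a limit chosen by the researcher. I give conditions under which a two-period panel point identifies the average effect on the treated, with no such limit and no data on expectations. I maintain parallel trends and correctly calibrated private beliefs. If nobody is certain, responses are bounded, and shocks are additive and independent of anticipation, the effect is identified in three models. The first leaves treatment effects unrestricted. It requires a separable response with support conditions and a covariate that is complete for beliefs. The second replaces separability with additive shocks among the treated. The third needs no covariate when the two groups share a shock distribution up to normal components. For responses linear in beliefs, further independence, moment and support conditions give confidence sets that are valid in finite samples and shrink to the effect under completeness. If treatment effects are also independent of beliefs, covariates and responsiveness, rank conditions give a closed form that allows certainty, unless responsiveness among anticipators is exponentially distributed.

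## 1 Introduction

This paper asks whether anticipation can be measured from the outcomes that it distorts. A difference-in-differences (DID) design uses the first period as a baseline. If units expect a policy and act on that expectation, the baseline has already moved. Researchers rarely know who expected the policy, how confident they were, or how strongly they reacted.

Gong (2021) responds with bounds. In his leading example, teachers may foresee an early retirement program and reduce their effort before it starts. He limits the share of anticipators and the size of their response, and obtains an interval whose relative width is set by those limits. He mentions heterogeneous probabilistic beliefs as a further complication, and he lists anticipation driven by an instrument as an open question.

I show that these two features can identify the effect. Suppose a teacher correctly believes that she will be treated with probability $3/4$. For every three such teachers who are treated, one is not. That teacher reacted in the same way, and her reaction unwinds in the second period. The comparison group therefore records the anticipation of the treated, with known weights once beliefs are known. The difficulty is that beliefs are unobserved, the map from beliefs to behavior is unknown and heterogeneous, and the record contains shocks of unknown distribution.

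Theorem 1 resolves these difficulties together. It assumes parallel trends, calibrated beliefs strictly between zero and one, bounded responses, and additive independent shocks. Its first part adds a covariate that is complete for beliefs. It also requires each response to be the product of a nonnegative individual factor, which is zero for some units, and an unknown increasing function of the belief that is bounded away from zero. The effect, the share of anticipators and the distribution of beliefs are then identified. Treatment effects are unrestricted, and the covariate may shift mean trends arbitrarily. The other two parts allow arbitrary bounded responses and restrict treated outcomes instead.

The remaining results take responses to be linear in beliefs, with independent responsiveness and trends unrelated to the covariate. Suppose beliefs have a known ceiling below one, and either an ineligible stratum exists or treatment effects are independent of information. Theorem 2 then gives nested bounds that begin with an interval of Gong's form and, under completeness, converge to a point. Theorem 3 uses stronger independence and a rank condition to express the effect through instrumental variable regressions. It allows some units to be certain, and it finds the only family of responsiveness distributions for which the formula is never available. Theorem 4 provides estimation and inference.

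This paper contributes to the literature on anticipation in program evaluation. Point identification there has relied on a known anticipation horizon (Callaway and Sant'Anna, 2021), a parametric dynamic model with instruments (Malani and Reif, 2015), or elicited probabilities (Hendren, 2017). Augustin, Gutknecht and Liu (2025) treat anticipation as misclassification. The closest recent papers are Ban, Kédagni, Chen and Denteh (2026) and Fenaroli (2026). They derive sharp bounds from group means, given sensitivity parameters, in models where the comparison group does not react. My assumptions are not weaker than theirs. I restrict distributions as well as means, and in exchange the amount of anticipation is learned from the data.

Several tools come from elsewhere. Lemma 1 adapts the Hadamard factorization argument of Gassiat, Le Corff and Lehéricy (2022), and a no-common-zeros condition is classical in blind channel identification (Xu, Liu, Tong and Kailath, 1995). Recovering selection odds by completeness is due to D'Haultfœuille (2010). Bonhomme and Sauder (2011) use deconvolution in DID, and D'Haultfœuille and Maurel (2013) use tail behavior to identify selection models without an instrument. Theorem 3 is related to identification through higher moments (Rigobon, 2003; DiTraglia and García-Jimeno, 2019). Its exceptional family plays the role of the normal law in Reiersøl (1950).

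Section 2 presents the model, Section 3 the identification results, and Section 4 inference. Section 5 works through an example. Section 6 discusses limits and extensions, and Section 7 concludes. Proofs are in the appendix.

## 2 Setup and Assumptions

### 2.1 The Two-Period Model

The data are independent draws of $(Y_0,Y_1,D,Z)$. The binary treatment $D$ is received in period 1, and $Z$ is a vector of covariates. Outcomes satisfy
$$Y_0=Y_0(0)+R,\qquad Y_1=Y_1(D),$$
where $Y_0(0)$ is the baseline without anticipation and $R$ is the anticipatory response. Either group may respond. As in Gong's benchmark, the response does not persist into period 1. Define
$$X=Y_1-Y_0,\qquad V=Y_1-Y_0(0),\qquad\text{so that}\qquad X=V-R.$$
Write $e(Z)=\mathbb P[D=1\mid Z]$ and $\bar e=\mathbb P[D=1]$. The parameters of interest are
$$\mu(Z)=\mathbb E[Y_1(1)-Y_1(0)\mid D=1,Z],\qquad \mu=\mathbb E[\mu(Z)\mid D=1].$$

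**Assumption 2.1 (Parallel Trends).** Potential outcomes and $R$ are integrable, $\bar e>0$, and $e(Z)<1$. The trend $\mathbb E[Y_1(0)-Y_0(0)\mid D,Z]$ does not depend on $D$.

Let $m(Z)=\mathbb E[X\mid D=1,Z]-\mathbb E[X\mid D=0,Z]$ be the DID estimand. Wherever $e(Z)>0$,
$$\mu(Z)=m(Z)+\mathbb E[R\mid D=1,Z]-\mathbb E[R\mid D=0,Z].\tag{1}$$

### 2.2 Introducing Beliefs

In period 0, each unit has an unobserved belief $P\in[0,1]$ that it will be treated.

**Assumption 2.2 (Rational Anticipation).** $\mathbb P[D=1\mid P,Z]=P$, and $R$ is independent of $(D,Z)$ given $P$.

The first condition holds whenever $P$ is the probability of treatment given an information set that includes $Z$. The signals in that set need not be specified. The second condition says that future treatment and the covariate are related to the response only through the belief.

A *structure* is a joint distribution of all observed and latent variables. Two structures are *equivalent* if they give the same law of $(Y_0,Y_1,D,Z)$. A model identifies a parameter if equivalent structures in that model agree on it. Statements about random variables hold almost surely.

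## 3 Identification of Treatment Effects

### 3.1 Main Results

**Assumption 3.1 (Uncertainty).** $0<P<1$, and $R$ is bounded. The bound need not be known.

**Assumption 3.2 (Additive Shocks in Group $d$).** Given $D=d$,
$$V=\lambda_d(Z)+\sigma_d(Z)\xi+U,$$
where $\xi$ is standard normal, and $\xi$, $U$ and $(R,Z)$ are mutually independent.

The functions $\lambda_d$ and $\sigma_d$ and the law of $U$ are unknown. The normal term allows heteroskedasticity and may be absent.

**Assumption 3.3 (Completeness).** The law of $P$ is not concentrated on a countable set. If $g(P)$ is integrable and $\mathbb E[g(P)\mid Z]=0$, then $g(P)=0$.

For example, let $Z$ be a continuous scalar, and let $P$ have conditional density proportional to $e^{zp}f(p)$ for any density $f$ on $(0,1)$. Assumption 3.3 then follows from uniqueness of Laplace transforms.

**Assumption 3.4 (Separable Response).** $R=\tau h(P)$. The responsiveness $\tau\ge0$ is independent of $(D,P,Z)$, and $0<\mathbb P[\tau=0]<1$. The unknown function $h$ is strictly increasing, and $h(P)$ lies in a compact subset of $(0,\infty)$.

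Units with $\tau>0$ are the anticipators, and their share is unknown. If responses are negative, change the sign of the outcome.

**Theorem 1.** *Maintain Assumptions 2.1, 2.2 and 3.1. Each of the following models identifies $\mu(Z)$ and $\mu$.*

*(i) Assumption 3.2 holds for $d=0$, and Assumptions 3.3 and 3.4 hold. This model also identifies $\mathbb P[\tau>0]$ and the law of $(P,Z)$.*

*(ii) Assumption 3.2 holds for both groups, and Assumption 3.3 holds.*

*(iii) Assumption 3.2 holds for both groups, with the same law of $U$ in each. Here $Z$ may be constant.*

Model (i) imposes nothing on $Y_1(1)$ beyond integrability. Effects may depend arbitrarily on beliefs, responsiveness, shocks and covariates. Model (ii) allows any law of the bounded response given the belief, including responses of both signs. Model (iii) covers constant effects and independent normal effects, without any covariate.

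The proof of (i) has three steps. The transform of $X$ among the untreated is the product of a shock factor and a response factor. Completeness implies that no complex zero of the response factor is shared by all covariate values, and this separates the two. The same argument applied to $\log R$ separates responsiveness from beliefs. Calibration then determines the weights that carry the responses of the untreated over to the treated.

Theorem 1 concerns identification only. In (i) and (ii), completeness is imposed on every candidate structure, and conditions of this kind are generally untestable (Canay, Santos and Shaikh, 2013). The next result gives bounds that remain valid without it.

### 3.2 Bounds That Converge to a Point

**Assumption 3.5 (Linear Response).** $R=\tau P$, where $\tau\ge0$ is independent of $(D,P,Z)$ and $\mathbb E\tau>0$. Given $D=0$, $V$ is independent of $(\tau,P,Z)$. Both $V$ and $\tau$ have moments of all orders.

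Write $t_k=\mathbb E\tau^k$ and $v_k=\mathbb E[V^k\mid D=0]$. Since $\mathbb EX=v_1+\bar e\mu-\bar et_1$,
$$\mu=\frac{\mathbb EX-v_1}{\bar e}+t_1.\tag{2}$$
To learn the moments $v_k$, I use either of two conditions.

- **(a)** There is a known set $\mathcal N$ with $\mathbb P[Z\in\mathcal N]>0$ on which $e(Z)=0$.
- **(b)** Given $D=1$, the pair $(V,\tau)$ is independent of $(P,Z)$.

Condition (a) describes an ineligible stratum, such as young teachers, and leaves effects unrestricted. Condition (b) allows arbitrary dependence between a unit's effect and its responsiveness.

Let $\mathcal C_1,\mathcal C_2,\dots$ be successively finer finite partitions that generate the Borel sets of the covariate space. Under (a), let $\mathcal N$ be a union of cells of $\mathcal C_1$. Write $1_C=\mathbb I(Z\in C)$. For candidate moments $w=(w_1,w_2,\dots)$, with $w_0=1$, define polynomials $Q_k(y;w)$ recursively by
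$$\sum_{j=0}^k\binom kj(-1)^jw_{k-j}\,Q_j(y;w)=y^k,\qquad k\ge0.$$

Suppose $P\le\pi$ for a known $\pi<1$. Call $(w,x)\in\mathbb R^K\times[0,\infty)^K$ *feasible* if two conditions hold for all $1\le k\le K$ and $C\in\mathcal C_K$. First, according to whether (a) or (b) is maintained,
$$\mathbb E[(X^k-w_k)1_{\mathcal N}]=0\qquad\text{or}\qquad \mathbb E\Big[\Big((1-D)X^k-w_k-\sum_{j=0}^kc_{kj}DX^j\Big)1_C\Big]=0,\tag{3}$$
for some constants $c_{kj}$ that do not depend on $C$. Second,
$$(1-\pi^k)\,\mathbb E[D1_C]\le\sum_{j=1}^kx_j\,\mathbb E[(1-D)Q_j(X;w)1_C]\le\mathbb E[D1_C].\tag{4}$$
The variable $x_j$ is a candidate for $1/t_j$, and (4) forces $x_1>0$. Set
$$I_K=\Big\{\frac{\mathbb EX-w_1}{\bar e}+\frac1{x_1}:(w,x)\text{ is feasible}\Big\}.$$

**Theorem 2.** *Let Assumptions 2.1, 2.2 and 3.5 hold, together with (a) or (b).*

*(i) Suppose $P<1$ and Assumption 3.3 holds. Every equivalent structure that satisfies the same conditions, with or without Assumption 3.3, has the same $\mu$.*

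*(ii) If $P\le\pi<1$, then $I_1\supseteq I_2\supseteq\cdots$, and each set contains $\mu$. If Assumption 3.3 also holds, then $\sup_{u\in I_K}|u-\mu|\to0$.*

When (3) determines $w$, the endpoints of $I_K$ come from two linear programs. For $k=1$, each cell with treated units gives
$$t_1\in b_C\Big[1,\frac1{1-\pi}\Big],\qquad b_C=\frac{\mathbb E[(1-D)(v_1-X)1_C]}{\mathbb E[D1_C]}.$$
This has the form of Gong's interval, although $\pi$ now limits confidence and not the share of anticipators. Under completeness, the limit of the bounds is the same for every valid $\pi$, however conservative. I do not claim that $I_K$ is sharp for finite $K$.

### 3.3 A Closed Form That Allows Certainty

With more independence, finitely many moments suffice and beliefs may equal zero or one. Say that the *rank condition of order $k$* holds if
$$1,\quad \mathbb E[D\mid Z],\quad \mathbb E[DX\mid Z],\quad\dots,\quad \mathbb E[DX^{k-1}\mid Z]$$
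are linearly independent. It involves only observables and can hold when $Z$ takes $k+1$ values. An *IV regression* below means a linear equation whose residual has mean zero given $Z$.

**Theorem 3.** *Let Assumptions 2.1, 2.2 and 3.5 hold, and let $V$ be independent of $(\tau,P,Z)$ given $D=1$ as well.*

*(i) Suppose the rank condition of order $k\ge2$ holds. The IV regression of $X$ on $(1,D)$ has intercept $v_1$ and slope $b_1=\mu-t_1$. Put $\dot X=X-v_1$. For $2\le\ell\le k$, the IV regression of $\dot X^\ell$ on $(1,D,D\dot X,\dots,D\dot X^{\ell-1})$ exists and is unique. Write its last coefficient as $\ell b_\ell$ and the preceding one as $\ell(\ell-1)g_\ell$. Then $b_\ell=\mu-t_\ell/(\ell t_{\ell-1})$. If $b_k\ne b_2$, then*
$$\mu=\frac{g_2-g_k}{b_k-b_2}.\tag{5}$$

*(ii) Suppose the rank condition holds at every order, as it does under Assumption 3.3. Then $b_k\ne b_2$ for some $k$ if and only if the law of $\tau$ given $\tau>0$ is not exponential.*

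*(iii) The exception cannot be removed. For any law of $(P,Z)$ with $\mathbb EP>0$ and $\mathbb E[P\mid Z]<1$, some structure in this model has that law and exponential $\tau$, and is equivalent to another with a different $\mu$.*

If an unknown share of units respond with a common $\bar\tau$ and the rest do not respond, then $b_3-b_2=\bar\tau/6$. The rank condition of order three is then enough. If all units have the same $\tau$, order two is enough, and $\mu=2b_2-b_1$.

## 4 Estimation and Inference

To estimate (5), choose a finite partition of the covariate space into cells of positive probability that preserves the rank condition. One always exists. Run the regressions by two-stage least squares with cell indicators as instruments, centering at the estimated $v_1$. Let $\hat\mu$ be the resulting ratio.

For Theorem 2, let $\theta_K$ collect the moments $\mathbb E[1_C\,\mathbb I(D=d)X^k]$ for $C\in\mathcal C_K$, $d\in\{0,1\}$ and $0\le k\le K$. Let $\hat\theta_K$ be its sample analogue. The set $I_K$ depends on the distribution only through $\theta_K$. Write $I_K(\theta)$ for the set computed from another vector $\theta$, and take it to be empty if the implied $\bar e$ is not positive.

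Suppose known constants satisfy $\sum_{k=0}^K\mathbb EX^{2k}\le M_K$, as they do when outcomes have a known range. For any sequence $K_n\to\infty$, define
$$CS_n=\bigcap_{K\le K_n}\ \bigcup_{\|\theta-\hat\theta_K\|\le r_{n,K}}I_K(\theta),\qquad r_{n,K}^2=\frac{K(K+1)M_K}{n\alpha}.$$

**Theorem 4.** *(i) Under the conditions of Theorem 3(i), with $b_k\ne b_2$, $\sqrt n(\hat\mu-\mu)$ converges to a centered normal law.*

*(ii) Let Assumptions 2.1, 2.2 and 3.5 hold with (a) or (b), $P\le\pi<1$, and the moment bounds above. Then $\mathbb P[\mu\in CS_n]\ge1-\alpha$ for every $n$. If Assumption 3.3 also holds, then for every $\varepsilon>0$, almost surely $CS_n\subseteq(\mu-\varepsilon,\mu+\varepsilon)$ for all large $n$.*

The researcher therefore need not decide whether completeness holds. Coverage does not depend on it.

## 5 An Illustration

This example shows why methods based on means must stop at bounds. Let the effect and the responsiveness both equal a constant $\mu>1$. Let the untreated trend be independent of $(D,P,Z)$, with mean zero and variance $\sigma^2$. Given $e(Z)=e\in(0,1)$, let
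$$P\sim\text{Beta}\big(\kappa e,\kappa(1-e)\big),\qquad\kappa=\frac1{\mu-1}.$$
Conditioning on $D=1$ adds one to the first Beta parameter, and conditioning on $D=0$ adds one to the second. Hence
$$\mathbb E[X\mid D=0,Z]=-e,\qquad \mathbb E[X\mid D=1,Z]=1-e.$$
Every $\mu>1$ produces the same conditional means and a DID estimand of one. In every case the anticipatory response is smaller than the effect.

The variance among the untreated, however, is
$$\operatorname{Var}(X\mid D=0,Z)=\sigma^2+\frac{\mu-1}{2\mu-1}\,e(\mu-e).$$
Three values of $e$ determine this parabola. The effect is minus the ratio of its linear coefficient to its quadratic coefficient.

## 6 Discussion

The following result shows what happens when two of the restrictions are dropped.

**Proposition 1.** *(i) Take any structure satisfying Assumptions 2.1, 2.2 and 3.5. For every $c>1$, there is an equivalent structure that satisfies them, has some beliefs equal to one, and has effect $\mu+(c-1)t_1$.*

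*(ii) Take any structure satisfying Assumptions 2.1, 2.2, 3.1, and 3.2 for $d=0$. Suppose $e(\cdot)$ is one-to-one and $e(Z)$ is continuously distributed. There is an equivalent structure that satisfies these assumptions and Assumption 3.3, and has $\mu(Z)=m(Z)$.*

By (i), the condition $P<1$ cannot be dropped from Theorem 2(i) under (a). Units that are certain of treatment have no untreated counterparts, which is the situation of the anticipators in Gong's benchmark. By (ii), Theorem 1 cannot leave both responses and treatment effects unrestricted.

The method also helps to interpret pre-trends. Anticipation and a differential trend cannot be distinguished from group means (Malani and Reif, 2015; Fenaroli, 2026). Write the change between two pre-treatment periods as $V^{\rm pre}+S$, where $V^{\rm pre}$ is the change without anticipation and $S$ is the change in the response.

**Corollary 1.** *Suppose $S$ is bounded and $0<\mathbb P[D=1\mid S,Z]<1$. Suppose $V^{\rm pre}$ is integrable and satisfies Assumption 3.2 in both groups, with $S$ in place of $R$ and a common law of $U$. Then the differential trend $\mathbb E[V^{\rm pre}\mid D=1,Z]-\mathbb E[V^{\rm pre}\mid D=0,Z]$ is identified.*

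The corollary does not assume parallel trends, and neither period has to be free of anticipation.

## 7 Conclusion

Under rational but uncertain anticipation, some units prepare for a treatment that never arrives. With the independence and support conditions given here, their outcomes remove the anticipation bias from a two-period DID comparison. In the linear model, the same information yields valid confidence sets and, with further independence, a root-$n$ estimator. Estimation in the nonparametric models of Theorem 1 remains open, as does the rate at which $CS_n$ shrinks.

## Appendix

Tildes denote a second structure equivalent to the first. For a meromorphic function $F$, $\operatorname{ord}_sF$ is its order at $s\in\mathbb C$, positive at a zero and negative at a pole.

Hadamard's factorization theorem implies that two nonzero entire functions of order at most one, with the same zeros and multiplicities, have ratio $e^{a+bs}$. The moment generating function of a bounded variable is such a function, equals one at the origin, and is positive on the real line. This gives:

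**(H)** If the moment generating functions of two bounded variables have the same zeros and multiplicities, their laws are translates of each other.

**Lemma 1.** *Let $T=U+N+S$, where $S$ is bounded and $U$ is independent of $(N,S,Z)$. Given $Z$, let $N$ be normal, possibly degenerate, and independent of $S$. Put*
$$A_z(s)=\mathbb E[e^{sS}\mid Z=z],\qquad n(s)=\min\{j\ge0:\mathbb P[A_Z^{(j)}(s)\ne0]>0\}.$$
*Suppose a second such representation gives the same law of $(T,Z)$. There is a meromorphic function $H$, determined by the laws of $U$ and $\tilde U$, such that for almost every $z$ and all $s$,*
$$\operatorname{ord}_s\tilde A_z-\operatorname{ord}_sA_z=\operatorname{ord}_sH=\tilde n(s)-n(s).$$
*If $N=\tilde N=0$, then $\tilde A_z=HA_z$.*

**Proof.** Let $\phi$ be the characteristic function of $U$. Let $G_z(s)=\mathbb E[e^{sN}\mid Z=z]$, which is entire and has no zeros. For almost every $z$ and all real $t$,
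$$\phi(t)G_z(it)A_z(it)=\tilde\phi(t)\tilde G_z(it)\tilde A_z(it).$$
All factors are nonzero near $t=0$. The meromorphic function $\tilde G_z\tilde A_z/(G_zA_z)$ therefore equals $\phi(t)/\tilde\phi(t)$ at $s=it$ for small $t$. By the identity theorem, it does not depend on $z$ and is determined by $\phi$ and $\tilde\phi$. Call it $H$.

Taking orders gives the first equality. The number $n(s)$ is the essential minimum of $\operatorname{ord}_sA_Z$, which is finite because $A_z(0)=1$. Taking essential minima gives the second equality. ∎

**Proof of Theorem 1.** Since $0<e(Z)<1$, the laws of $Z$ in the two groups have the same null sets. Define
$$A_{d,z}(s)=\mathbb E[e^{-sR}\mid D=d,Z=z],\qquad L(s,p)=\mathbb E[e^{-sR}\mid P=p].$$
Let $n_d$ be the function of Lemma 1 for the family $A_{d,z}$. Put $\omega_1(p)=p$ and $\omega_0(p)=1-p$. Assumption 2.2 and boundedness of $R$ give, for every $j$ and $s$,
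$$\mathbb P[D=d\mid Z]\,A^{(j)}_{d,Z}(s)=\mathbb E[\omega_d(P)\,\partial_s^jL(s,P)\mid Z].$$
Under Assumption 3.3, applied to real and imaginary parts, the right side vanishes almost surely if and only if $\partial_s^jL(s,P)$ does. So in models (i) and (ii),
$$n_0(s)=n_1(s)=\min\{j:\mathbb P[\partial_s^jL(s,P)\ne0]>0\}.\tag{6}$$

*Part (i), step 1: responses among the untreated.* Here $L(s,p)=M(-sh(p))$, where $M$ is the moment generating function of the bounded variable $\tau$. The zeros of $M$ are countable and $h$ is one-to-one. Thus, for each $s$, $L(s,p)=0$ for at most countably many $p$. Assumption 3.3 and (6) give $n_0\equiv0$. Likewise $\tilde n_0\equiv0$.

Apply Lemma 1 to $X$ given $D=0$, with $S=-R$ and $N=\lambda_0(Z)+\sigma_0(Z)\xi$. By (H), the laws of $R$ and $\tilde R$ given $(D=0,Z=z)$ are translates. Both have zero as their smallest support point, so they coincide. This also identifies $\mathbb P[\tau>0]=\mathbb P[R>0\mid D=0]$.

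*Step 2: separating responsiveness from beliefs.* Put $W=h(P)$. Given $D=0$ and $R>0$,
$$\log R=\log\tau+\log W,$$
where $\log\tau$ is independent of $(W,Z)$ and $\log W$ is bounded. Conditioning on $R>0$ does not change the law of $(W,Z)$ given $D=0$.

For each $s$, the variable $(1-P)h(P)^s$ never vanishes. By completeness, its conditional mean given $Z$ is not almost surely zero. So Lemma 1 applies with $N=\tilde N=0$ and $n\equiv\tilde n\equiv0$. By (H), the laws of $\log\tilde W$ and $\log W$ given $(D=0,Z=z)$ differ by a shift $b(z)$. Since $H(s)=e^{b(z)s}$ does not depend on $z$, the shift is a constant $b$.

Replace $(\tilde h,\tilde\tau)$ by $(e^{-b}\tilde h,e^b\tilde\tau)$, which leaves $\tilde R$ unchanged. Now $(W,Z)$ and $(\tilde W,Z)$ have the same law given $D=0$. Step 1 and the identity $\mathbb E[R\mid D=0]=\mathbb E\tau\,\mathbb E[W\mid D=0]$ give $\mathbb E\tilde\tau=\mathbb E\tau$.

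*Step 3: reweighting.* Define $o$ on the range of $h$ by $o(h(p))=p/(1-p)$, and set it to zero elsewhere. Define $\tilde o$ in the same way. Calibration in each structure, together with step 2, gives
$$\mathbb E[(1-D)o(W)\mid Z]=e(Z)=\mathbb E[(1-D)\tilde o(W)\mid Z].$$
Both integrands are nonnegative with mean $\bar e$, so both are integrable. Hence $\mathbb E[(1-P)(o-\tilde o)(h(P))\mid Z]=0$, and completeness gives $o(W)=\tilde o(W)$. The two structures therefore agree on
$$\mathbb E[DR\mid Z]=\mathbb E\tau\;\mathbb E[(1-D)\,o(W)\,W\mid Z].$$
With step 1 and (1), this identifies $\mu(Z)$ and hence $\mu$.

Finally, $P=o(W)/(1+o(W))$, so the law of $(P,Z)$ given $D=0$ is identified. Weighting it by $(1-\bar e)/(1-P)$ gives the unconditional law.

*Parts (ii) and (iii).* Apply Lemma 1 in each group to obtain $H_0$ and $H_1$. In model (ii), equation (6) holds in both structures, so $H_0$ and $H_1$ have the same order at every point. In model (iii), $H_0=H_1$, because the laws of $U$ and $\tilde U$ do not depend on the group. In either case, $\tilde A_{1,z}A_{0,z}$ and $A_{1,z}\tilde A_{0,z}$ have the same zeros and multiplicities for almost every $z$.

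Fix such a $z$. Let $R_0,R_1,\tilde R_0,\tilde R_1$ be independent, with the laws of the responses given $(D=d,Z=z)$ in the two structures. By (H), the laws of $\tilde R_1+R_0$ and $R_1+\tilde R_0$ are translates.

Now $\mathbb P[D=1\mid R,Z]=\mathbb E[P\mid R,Z]$ lies in $(0,1)$. So, for almost every $z$, $R_0$ and $R_1$ have the same support, as do $\tilde R_0$ and $\tilde R_1$. The two sums thus have the same compact support, and the translation is zero. Taking means gives
$$\mathbb E\tilde R_1-\mathbb E\tilde R_0=\mathbb ER_1-\mathbb ER_0.$$
Equation (1) completes the proof. ∎

**Proof of Corollary 1.** Up to its last display, the proof of part (iii) uses only boundedness, additive shocks with a common law of $U$, and $0<\mathbb P[D=1\mid R,Z]<1$. With $R=-S$, it identifies $\mathbb E[S\mid D=1,Z]-\mathbb E[S\mid D=0,Z]$. Subtract this from the observed pre-trend. ∎

**Proof of Theorem 2.**

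*Step 1: the true moments solve (3).* Under (a), $P=D=0$ on $\mathcal N$. So $X=V$ there, and $v_k$ is the unique solution.

Under (b), define the polynomials
$$q_j(p)=\mathbb E[(V-\tau p)^j\mid D=1],\qquad r_j(p)=\mathbb E[(V-\tau p)^j\mid D=0].$$
Then
$$\mathbb E[DX^j\mid P,Z]=Pq_j(P),\qquad \mathbb E[(1-D)X^k\mid P,Z]=(1-P)r_k(P).\tag{7}$$
The leading coefficient of $q_j$ is $(-1)^jt_j\ne0$. So $1,pq_0,\dots,pq_k$ form a basis of the polynomials of degree at most $k+1$. Expand $(1-p)r_k(p)$ in this basis. Evaluating at $p=0$ shows that the coefficient on $1$ is $v_k$. Thus $w=v$ solves (3).

Under Assumption 3.3, the functions $1,\mathbb E[D\mid Z],\dots,\mathbb E[DX^k\mid Z]$ are linearly independent. Indeed, by (7) and completeness, a vanishing combination gives a polynomial with uncountably many roots.

Consider the coefficient vectors of those combinations that integrate to zero on every cell of $\mathcal C_J$. They form subspaces that decrease in $J$ and have trivial intersection. These subspaces are finite-dimensional, so they are trivial for large $J$. For each fixed $k$, system (3) therefore has full column rank on some fixed partition.

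*Step 2: a series identity.* Induction on the definition of $Q_j$ gives $\mathbb E[Q_j(V-y;v)\mid D=0]=y^j$ for every real $y$. Hence
$$B_j(Z):=\mathbb E[(1-D)Q_j(X;v)\mid Z]=t_j\,\mathbb E[(1-P)P^j\mid Z],$$
and
$$\sum_{j=1}^k\frac{B_j(Z)}{t_j}=e(Z)-\mathbb E[P^{k+1}\mid Z].\tag{8}$$
If $P<1$, the infinite sum equals $e(Z)$. If $P\le\pi$, then $w=v$ and $x_j=1/t_j$ satisfy (4), so $\mu\in I_K$ by (2). The sets are nested because summing over subcells recovers the constraints of a coarser partition.

*Step 3: uniqueness of the series.* Let $P<1$ and let Assumption 3.3 hold. Suppose $x_j\ge0$ and $\sum_{j\ge1}x_jB_j(Z)=e(Z)$. Put $f(p)=\sum_{j\ge1}x_jt_jp^j$. Monotone convergence gives
$$\mathbb E[(1-P)f(P)\mid Z]=\mathbb E[P\mid Z].$$
Thus $(1-P)f(P)$ is integrable, and completeness yields $f(P)=P/(1-P)$.

The power series $f(p)$ and $\sum_{j\ge1}p^j$ then converge and agree at uncountably many points of $[0,1)$. These points accumulate strictly inside both discs of convergence. Therefore $x_j=1/t_j$ for every $j$.

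*Step 4: part (i).* The moments $\tilde v$ of an equivalent structure solve (3). By step 1, applied to the original structure, $\tilde v=v$. Both structures therefore have the same functions $B_j$. Identity (8) in the second structure shows that $x_j=1/\tilde t_j$ satisfies the hypothesis of step 3. Hence $\tilde t_1=t_1$, and (2) gives $\tilde\mu=\mu$.

*Step 5: convergence.* I prove a stronger statement, which Theorem 4 also uses.

**(C)** Let Assumption 3.3 hold and let $P\le\pi$. Suppose $K\to\infty$ along a sequence, $\|\theta^K-\theta_K\|_1\to0$, and $u_K\in I_K(\theta^K)$. Then $u_K\to\mu$.

Let $(w^K,x^K)$ be a feasible pair that produces $u_K$. The constraints are linear in the moments. Summing over subcells, they hold on every cell of any fixed partition once $K$ is large, with moments that converge to their true values. By the uniqueness and full column rank in step 1, $w_k^K\to v_k$ for each $k$. The coefficient of $x_j^K$ in (4), on a fixed cell $C$, thus converges to $\mathbb E[B_j(Z)1_C]$.

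Sum the upper inequality in (4) over all cells. Since $\mathbb EB_j(Z)>0$ for every $j$ and $x^K\ge0$, each sequence $x_j^K$ is bounded. By a diagonal argument, every subsequence has a further subsequence on which $x_j^K\to x_j$ for all $j$.

The limits satisfy (4) on every cell of every partition. These cells generate the Borel sets, so for all $k$,
$$(1-\pi^k)e(Z)\le\sum_{j=1}^kx_jB_j(Z)\le e(Z).$$
Let $k\to\infty$ and apply step 3 to obtain $x_1=1/t_1$. Hence $x_1^K\to1/t_1$ along the whole sequence, and (2) proves (C). Taking $\theta^K=\theta_K$ completes part (ii). ∎

**Proof of Proposition 1.** Let $\tilde R$ be any integrable variable equal to $R$ when $D=0$. Add $R-\tilde R$ to both $Y_0(0)$ and $Y_1(0)$, and leave $Y_1(1)$ unchanged. This preserves the observed data, parallel trends, and $V$ among the untreated.

(i) Put $\tilde\tau=c\tau$. For untreated units, set $\tilde P=P/c$. For treated units, use an independent randomization to set
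$$\tilde P=\begin{cases}P/c&\text{with probability }(1-P)/(c-P),\\ 1&\text{with probability }(c-1)/(c-P).\end{cases}\tag{9}$$
Given $P=p$ and $Z$, the value $p/c$ receives treated mass $p(1-p)/(c-p)$ and untreated mass $1-p$. Whenever this total is positive, the treated fraction is $p/c$. Only treated units have $\tilde P=1$. So $\tilde P$ is calibrated.

Also, $\tilde\tau$ is independent of $(D,\tilde P,Z)$, and $\tilde R=\tilde\tau\tilde P$ equals $R$ among the untreated. The assumptions hold, and (2) gives $\tilde\mu=\mu+(c-1)t_1$.

(ii) Put $\tilde P=e(Z)$. For treated units, draw $\tilde R$ from the law of $R$ given $(D=0,Z)$. Then $\tilde R$ is independent of $D$ given $Z$, and $\tilde P$ generates the same $\sigma$-field as $Z$. Assumptions 2.2 and 3.3 follow, and the others are preserved. The bias term in (1) is zero. ∎

**Proof of Theorem 3.** (i) The first claim follows from $\mathbb E[X\mid Z]=v_1+(\mu-t_1)e(Z)$.

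Subtract $v_1$ from $X$ and $V$. This does not affect the rank condition. The mean of $V$ is now zero among the untreated and $\mu$ among the treated. Let $\delta=\mathbb E[V^2\mid D=1]-\mathbb E[V^2\mid D=0]$. With $q_j$ and $r_j$ computed from the centered variables, (7) gives
$$\mathbb E[\dot X^\ell\mid P=p,Z]=r_\ell(p)+p\,\{q_\ell(p)-r_\ell(p)\}.$$
The leading terms of $q_\ell$ and $r_\ell$ cancel, so this polynomial has degree at most $\ell$. It is therefore a combination of $1,pq_0,\dots,pq_{\ell-1}$. This proves that the IV regression exists, and the rank condition makes it unique.

Let $\beta$ and $\gamma$ be the coefficients on $pq_{\ell-1}$ and $pq_{\ell-2}$. By independence,
$$q_j(p)=\sum_{i=0}^j\binom ji(-p)^it_i\,\mathbb E[V^{j-i}\mid D=1],$$
and similarly for $r_j$. Comparing the coefficients of $p^\ell$ and of $p^{\ell-1}$ gives
$$\ell t_{\ell-1}\mu-t_\ell=\beta\,t_{\ell-1},\qquad \binom\ell2t_{\ell-2}\,\delta=\{(\ell-1)\mu\beta+\gamma\}\,t_{\ell-2}.$$
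The first equation is the formula for $b_\ell$. The second says that $g_\ell+\mu b_\ell=\delta/2$. Subtracting its versions for $\ell=2$ and $\ell=k$ gives (5).

(ii) Step 1 of the proof of Theorem 2 shows that completeness implies every rank condition. Put $c=t_2/(2t_1)$. By (i), $b_k=b_2$ for all $k\ge2$ if and only if $t_k=k!\,t_1c^{k-1}$ for all $k\ge1$.

Let $F$ be the law of $\tau$. The last condition says that the probability measure $y\,F(dy)/t_1$ has moments $(k+1)!\,c^k$. These are the moments of the gamma law with shape two and scale $c$, which is determined by its moments. So $F$ has density proportional to $e^{-y/c}$ on $(0,\infty)$. Conversely, any $F$ of that form makes $t_k/(kt_{k-1})$ constant for $k\ge2$.

(iii) Fix $c>1$. Let $\tau$ and $\zeta$ be standard exponential, independent of each other and of $(D,P,Z)$. In the first structure, set $V=-c\zeta D$. In the second, set $\tilde V=-\zeta D$ and $\tilde\tau=c\tau$, and take $\tilde P$ from the proof of Proposition 1(i). In each, set $Y_1(1)=0$ and let $Y_0(0)=Y_1(0)$ equal minus that structure's $V$. Parallel trends holds, $Y_1=0$, and the effects are $-c$ and $-1$.

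Untreated outcomes coincide. Among the treated, condition on $Z$ and on the original belief $P=p$. For $u\ge0$, (9) shows that the conditional mean of $e^{u\tilde X}$ is
$$\frac1{1+u}\left[\frac{1-p}{c-p}\cdot\frac1{1+up}+\frac{c-1}{c-p}\cdot\frac1{1+cu}\right]=\frac1{(1+up)(1+cu)}.$$
The right side is the conditional mean of $e^{uX}$. Both variables are nonpositive, so uniqueness of Laplace transforms shows that the structures are equivalent. ∎

**Proof of Theorem 4.** (i) A suitable partition exists by the subspace argument in step 1 of the proof of Theorem 2. The estimator is a function of finitely many sample means with finite variances. Full column rank and $b_k\ne b_2$ make this function continuously differentiable at the population means, where it equals $\mu$. The central limit theorem and the delta method give the result.

(ii) Each observation belongs to one cell and one group, so $\mathbb E\|\hat\theta_K-\theta_K\|^2\le M_K/n$. Markov's inequality gives
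$$\mathbb P\big[\|\hat\theta_K-\theta_K\|>r_{n,K}\big]\le\frac{\alpha}{K(K+1)}.$$
These probabilities sum to at most $\alpha$. Since $\mu\in I_K(\theta_K)$ for every $K$, coverage follows.

Now impose Assumption 3.3 and fix $\varepsilon>0$. There is a $K$ such that $I_K(\theta)\subseteq(\mu-\varepsilon,\mu+\varepsilon)$ whenever $\|\theta-\theta_K\|_1\le1/K$. Otherwise, choosing a violation for each $K$ would contradict (C). For this $K$, $r_{n,K}\to0$ and $\hat\theta_K\to\theta_K$ almost surely. Eventually $K\le K_n$ and the whole ball around $\hat\theta_K$ lies in that neighborhood, which proves the claim. ∎
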